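# A Short Proof of the Generalization Bound for the Compressed KNN Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the regression bound of Zhang and Li (2023) for the *k-nearest neighbor* (KNN) estimator applied to randomly projected data. The original argument combines the Klartag–Mendelson theorem, a min-max analysis of ranked distances, and a uniform bound on an empirical process. We use none of these. The projection is controlled by a single self-bounding inequality, $M\le \frac65(b+M/2)$, followed by a geometric series. The proof covers every $k$ and every choice of weights, and it needs a weaker condition on the projection dimension than the original.

## 1 Introduction

The KNN estimator predicts the response at a query by averaging the responses of nearby samples. In high dimension, it is cheaper to look for these samples after a random projection. The main theorem of Zhang and Li (2023, Theorem 2) says that this shortcut keeps the error rate determined by the intrinsic dimension of the data. We reprove that theorem from two elementary properties of a $\chi^2$ variable, a binomial tail bound, and Hoeffding's inequality.

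### 1.1 Random Projections

Johnson and Lindenstrauss (1984) showed that a random linear map nearly preserves the distances in a finite set. Klartag and Mendelson (2005) used chaining to treat infinite sets, with a target dimension governed by the complexity of their normalized differences. Indyk and Naor (2007) found that approximate nearest neighbors survive under a weaker condition, on the doubling constant. They bound the image of a ball by chaining and then exclude distant points shell by shell; see also Vu et al. (2015).

### 1.2 KNN: Literature Review

Kpotufe (2011) proved the uncompressed version of the bound studied here, and our split into bias and noise is the standard one used there. Bounding the $k$th neighbor distance by the binomial tail of a single ball is also standard; see Chaudhuri and Dasgupta (2014).

### 1.3 KNN+Random Projections

Kabán (2015) analyzed the compressed classifier for $k=1$. Reeve and Brown (2017) showed, for classification on manifolds, that neighbors accurate up to a constant factor already give minimax rates. We use the same principle. Zhang and Li (2023) treated weighted regression with arbitrary $k$. All three works rely on a theorem that preserves every pairwise distance in the support.

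### 1.4 Summary of Our Contributions

- We prove **the regression theorem of Zhang and Li without a uniform isometry theorem**. A pigeonhole argument turns their entropy condition into a doubling condition, and this is enough to keep distant points out of the projected neighborhood.
- We replace **the chaining step in the approach of Indyk and Naor by one covering step**. The geometric part of the proof then fits, in full, in Section 3.2.

The proof consists of Section 3.2, Appendix A.1, and Facts 1 and 2 of Appendix B. We do not revisit the other theorems of Zhang and Li.

## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. The symbols $c,c_1,c_2$ denote universal positive constants. The covariates have law $\mu$ on a bounded set $\mathcal X\subset\mathbb R^p$ of diameter $\Delta>0$. For $u\in\mathcal X$, put $\mathbb B(u,r)=\{z\in\mathcal X:\|z-u\|<r\}$.

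We observe $n\ge2$ i.i.d. copies $(x^{(s)},y^{(s)})$ of a pair $(X,Y)$. The goal is to estimate $f(x)=\mathbb E[Y\mid X=x]$ at a fixed query $x\in\mathcal X$.

- **Stage I.** Independently of the data, draw $\mathbf A\in\mathbb R^{d\times p}$ with i.i.d. $\mathsf N(0,1/d)$ entries.
- **Stage II.** List the indices as $\pi(1),\dots,\pi(n)$ in increasing order of $\|\mathbf A(x^{(s)}-x)\|$, breaking ties by index. For fixed weights $\omega_1,\dots,\omega_k\ge0$ with sum one, output
$$f_{n,k}(x)=\sum_{i=1}^k\omega_i\,y^{(\pi(i))}.$$

**Assumption 1.** *For some $\sigma>0$ and all $t>0$, we have $\mathbb P(|Y-f(X)|\ge t\mid X)\le2e^{-t^2/(2\sigma^2)}$.*

**Definition 1 (Metric Entropy).** *Let $T=\{(z-u)/\|z-u\|:z\ne u\in\mathcal X\}$. Let $\mathcal N(t,T)$ be the largest size of a $t$-separated subset of $T$, that is, a subset whose pairwise distances are at least $t$. Put*
$$\mathcal I(T)=\int_0^1\sqrt{\log\mathcal N(t,T)}\,dt .$$

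**Definition 2 (Doubling Constant).** *Let $\lambda$ be the least integer such that every ball $\mathbb B(u,r)$ is covered by at most $\lambda$ balls of radius $r/2$ with centers in $\mathbb B(u,r)$.*

## 3 Properties of Perturbed Distances

This section contains everything we need to know about the projection.

### 3.1 Technical challenge

Projection changes the ranking of the samples, but we do not have to follow individual ranks. Suppose that $k$ samples lie in $\mathbb B(x,r)$. A sample outside the larger ball $\mathbb B(x,Kr)$ can be selected only if it ties with or overtakes one of them. It is enough to rule this out for one constant $K$, since $K$ affects only the constant in the error bound.

The difficulty is that $d$ may not grow with $n$, so a union bound over the samples is unavailable. We must control the image of a whole ball at once.

### 3.2 Main results

We first pass from entropy to doubling.

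**Lemma 1.** *We have $\lambda\le4\,\mathcal N(1/4,T)$, and hence $\log\lambda\le18\,\mathcal I^2(T)$.*

*Proof.* Write the points of an $r/2$-separated subset of $\mathbb B(u,r)$ as $u+\rho_it_i$, with $\rho_i\in[0,r)$ and $t_i\in T$. If $i\neq j$ and $\rho_i,\rho_j$ lie in the same quarter of $[0,r)$, then
$$r/2\le\|\rho_it_i-\rho_jt_j\|\le r/4+r\|t_i-t_j\|,$$
so $\|t_i-t_j\|\ge1/4$. The subset therefore has at most $4\,\mathcal N(1/4,T)$ points, and a maximal such subset supplies the centers of a cover.

By monotonicity, $\log\mathcal N(1/4,T)\le16\,\mathcal I^2(T)$. Also $\log2\le\mathcal I^2(T)$, because $T$ contains two antipodal points. □

The next lemma is the key step. A ball is a union of a few balls of half the radius, so the worst expansion of a ball can be bounded in terms of itself.

**Lemma 2.** *Let $q\ge\max\{1,4\log_2\lambda\}$. Let $\phi$ be a random seminorm on $\mathbb R^p$ with $\|\phi(v)\|_{L^q}\le b\|v\|$ for every fixed $v$. Then, for all $u\in\mathcal X$ and $r>0$,*
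$$\Big\|\sup_{z\in\mathbb B(u,r)}\phi(z-u)\Big\|_{L^q}\le3br .$$

*Proof.* Call the supremum $S(u,r)$, and let $M=\sup_{u,r}\|S(u,r)\|_{L^q}/r$. This is finite, since $S(u,r)\le r\sum_{l=1}^p\phi(e_l)$ for the standard basis $e_1,\dots,e_p$. A cover of $\mathbb B(u,r)$ as in Definition 2, with centers $u_i$, gives
$$S(u,r)\le\max_{i}\big[\phi(u_i-u)+S(u_i,r/2)\big].$$
There are at most $\lambda$ brackets, each of $L^q$ norm at most $r(b+M/2)$. Bounding the maximum of their $q$th powers by the sum, we get
$$M\le\lambda^{1/q}\,(b+M/2)\le\tfrac65\,(b+M/2).$$
Hence $M\le3b$. □

**Lemma 3.** *Let $d\ge4\log_2\lambda$ and $K=2^{40}$, and fix $r>0$. With probability at least $1-e^{-d}$,*
$$\|\mathbf A(w-x)\|<\|\mathbf A(z-x)\|\quad\text{for all }w\in\mathbb B(x,r),\ z\in\mathcal X\setminus\mathbb B(x,Kr).\tag{1}$$

*Proof.* Translate and rescale so that $x=0$ and $r=1$. Put $Z_u=\sup_{z\in\mathbb B(u,1)}\|\mathbf A(z-u)\|$. By Fact 1, Lemma 2 applies to $\phi(v)=\|\mathbf Av\|$ with $q=d$ and $b=2$. Thus $\|Z_u\|_{L^d}\le6$.

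For each $j\ge40$, cover the shell $\{z\in\mathcal X:2^j\le\|z\|<2^{j+1}\}$ by at most $\lambda^{j+1}\le 2^{(j+1)d/4}$ unit balls that meet it. Their centers have norm at least $2^{j-1}$.

If (1) fails for a pair $w,z$, then $z$ lies in one of these balls $\mathbb B(u,1)$, and
$$\|\mathbf Au\|\le\|\mathbf Az\|+Z_u\le\|\mathbf Aw\|+Z_u\le Z_0+Z_u .$$
For a fixed center $u$, Fact 1 and Markov's inequality bound the probability that $\|\mathbf Au\|\le Z_0+Z_u$ by
$$\mathbb P\big(\|\mathbf Au\|\le\|u\|^{1/2}\big)+\mathbb P\big(Z_0+Z_u\ge\|u\|^{1/2}\big)\le(2^d+12^d)\,\|u\|^{-d/2}.$$
Summing over all centers, (1) fails with probability at most
$$\sum_{j\ge40}2^{(j+1)d/4}\,14^d\,2^{-(j-1)d/2}\le\sum_{j\ge40}2^{(20-j)d/4}\le7\cdot32^{-d}\le e^{-d}.\qquad\square$$

**Remark 1.** Lemma 3 is a constant-factor form of the result of Indyk and Naor (2007), and the sum over shells with a square-root threshold is their idea. Lemma 2 takes the place of their chaining estimate for a ball. Absorbing a fraction of $M$ is familiar from the net bound on an operator norm (Vershynin, 2018, Section 4.4), and halving is familiar from maximal inequalities (Móricz, 1976). Unrolling our inequality would produce a chaining sum. The point of the lemma is that no hierarchy of nets, or of thresholds for them, has to be built.

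## 4 Analysis of Function Regression

We now state the regression bound. Write $m=\mu[\mathbb B(x,d_{\rm crit})]$ for a given radius $d_{\rm crit}>0$, and suppose $m>0$.

**Assumption 2.** *For some $C_{\rm UB},\dim>0$ and all $\vartheta\in(0,1]$, we have $m\le C_{\rm UB}\,\vartheta^{-\dim}\mu[\mathbb B(x,\vartheta d_{\rm crit})]$.*

This follows from the upper inequality in Assumption 2 of Zhang and Li, at the single point $x$, by letting the radius increase to $d_{\rm crit}$.

**Assumption 3.** *For some $L>0$ and $\alpha\in(0,1]$, we have $|f(z)-f(u)|\le L\|z-u\|^\alpha$ for all $z,u\in\mathcal X$.*

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $\varepsilon\in(0,1)$, and that*
$$d\ge\max\{4\log_2\lambda,\ \log(1/\varepsilon)\}.\tag{2}$$
*For each $1\le k\le n$ and each weight vector $\omega$, with probability at least $1-2/n-\varepsilon$,*
$$|f_{n,k}(x)-f(x)|^2\le C\left[\Big(\frac{k}{nm}\Big)^{\frac{2\alpha}{\dim}}d_{\rm crit}^{2\alpha}+\sigma^2\Big(\sum_i\omega_i^2\Big)\log n\right].\tag{3}$$
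*For $\log n\le k\le nm/(4C_{\rm UB})$, the constant $C$ depends only on $L,\alpha,\dim$ and $C_{\rm UB}$. For the remaining $k$, it may also depend on $\Delta/d_{\rm crit}$ and $\Delta^\alpha/\sigma$.*

The proof is in Appendix A.1.

**Remark 2 (The theorem of Zhang and Li).** Their Theorem 2 assumes $d\gtrsim\delta^{-2}[\mathcal I^2(T)+\log(2/\varepsilon)]$ for some $\delta\in(0,1)$. By Lemma 1, this condition with constant $104$ implies (2). Their conclusion is (3) with an extra factor $(1-\delta)^{-2\alpha}\ge1$ on the first term, with probability $1-2n^{-c_0}-\varepsilon$. So Theorem 1 contains their theorem, with $c_0=1$. Their conditions (i) and (ii), which involve the entropy of $\mathcal X$, are not needed.

**Remark 3 (The constant).** Zhang and Li leave the dependence of their constant unspecified. Some extra dependence is unavoidable at both extremes of $k$, even under all their hypotheses. Take noiseless data on a line, with $f(z)=z$, $x=0$ and $d_{\rm crit}=\dim=\alpha=1$. Projection then almost surely leaves the ranking unchanged.

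- Let $\mu$ be uniform on $[0,1]$ and let $k=1$. For any $a>0$, the error exceeds $a/n$ with probability tending to $e^{-a}$. Since $\sigma$ and $\varepsilon$ can be arbitrarily small, $C$ cannot be independent of $\sigma$.
- Let $\mu$ be uniform on $[0,1]\cup[R,R+1]$, with $k=n$, equal weights and $\sigma=1$. The error tends to $(R+1)/2$, while the bracket in (3) tends to $4$. So $C$ cannot be independent of $\Delta$.

### 4.1 Refined results for large projection dimension

We made no attempt to optimize the universal constant $K$, which is absorbed into $C$. Zhang and Li also read their factor $(1-\delta)^{-2\alpha}$ as saying that the cost of projection disappears as $d$ grows. Two more applications of Lemma 2 recover this as well. The result is not needed for Theorem 1.

**Proposition 1.** *Let $\delta,\varepsilon\in(0,1)$ and $d\ge c\,\delta^{-2}[\log\lambda+\log(2/\varepsilon)]$, with $c$ sufficiently large. For each $r>0$, with probability at least $1-\varepsilon$, (1) holds with $1+\delta$ in place of $K$. Consequently, under Assumptions 1–3 and for $\log n\le k\le nm/(4C_{\rm UB})$,*
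$$|f_{n,k}(x)-f(x)|\le L(1+\delta)^\alpha\Big(\frac{4C_{\rm UB}k}{nm}\Big)^{\frac{\alpha}{\dim}}d_{\rm crit}^{\alpha}+c_1\sigma\|\omega\|\sqrt{\log n}$$
*with probability at least $1-2/n-\varepsilon$.*

Note that $1+\delta\le(1-\delta)^{-1}$, and that by Lemma 1 the condition on $d$ again follows from theirs.

### 4.2 Comparison with previous results

Table 1 lists the ingredients of the two proofs.

**Table 1:** Ingredients of the regression bound.

| Step | Zhang and Li (2023) | This paper |
|---|---|---|
| Projection | Klartag–Mendelson theorem (cited; rests on chaining) | Lemmas 1–3 (proved above) |
| Change of ranks | Min-max formula for ranked distances | Not needed |
| Neighbor radius | Uniform empirical-process bound (cited; rests on chaining) | One binomial tail |
| Noise | Sub-Gaussian tail bound | The same |

The Klartag–Mendelson theorem serves all queries at once, whereas Lemma 3 serves one. Nothing is lost here, because the original regression bound is also proved for a fixed query.

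Condition (2) can be much weaker than the entropy condition. Let $\mathcal X$ be a polygonal path with successive edges $e_1+v$, where $v$ runs through a $1/2$-separated set of $2^{\Omega(p)}$ unit vectors orthogonal to $e_1$. The edge directions alone force $\mathcal I^2(T)=\Omega(p)$. However, distances in $\mathcal X$ are within a factor $\sqrt2$ of the differences of first coordinates, so $\lambda\le6$.

## 5 Conclusions

The regression bound for compressed KNN requires only that distant points not overtake nearby ones. We derived this property from a self-bounding inequality for the expansion of a ball. The resulting proof needs no uniform isometry, no analysis of ranked distances and no empirical-process theory, and the projection dimension depends on the support only through its doubling constant.

## References

K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. In *NIPS*, pages 3437–3445, 2014.

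P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms*, 3(3):31, 2007.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

A. Kabán. A new look at nearest neighbours: Identifying benign input geometries via random projections. In *ACML*, pages 65–80, 2015.

B. Klartag and S. Mendelson. Empirical processes and random projections. *J. Funct. Anal.*, 225(1):229–245, 2005.

S. Kpotufe. k-NN regression adapts to local intrinsic dimension. In *NIPS*, 2011. arXiv:1110.4300.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5):1302–1338, 2000.

F. Móricz. Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete*, 35:299–314, 1976.

H. W. J. Reeve and G. Brown. Minimax rates for cost-sensitive learning on manifolds with approximate nearest neighbours. In *ALT*, 2017. arXiv:1803.00310.

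R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

K. Vu, P.-L. Poirion, and L. Liberti. Gaussian random projections for Euclidean membership problems. arXiv:1509.00630, 2015.

H. Zhang and P. Li. Improved bound on generalization error of compressed KNN estimator. In *AISTATS*, PMLR 206:7578–7593, 2023.

## A Proof of Function Regression

### A.1 Proof of Theorem 1

*Proof.* Let $R=\max_{i\le k}\|x^{(\pi(i))}-x\|$ and $\eta_i=y^{(\pi(i))}-f(x^{(\pi(i))})$. By Assumption 3,
$$|f_{n,k}(x)-f(x)|\le LR^\alpha+\Big|\sum_{i=1}^k\omega_i\eta_i\Big|.\tag{4}$$
Given $\mathbf A$ and the covariates, the order $\pi$ is fixed. The $\eta_i$ are then independent and centered, and they obey the tail bound of Assumption 1. By Fact 2, the last term in (4) is at most $c_1\sigma\|\omega\|\sqrt{\log n}$, except with probability $2n^{-2}\le1/n$.

It remains to bound $R$. Put $\vartheta=(4C_{\rm UB}k/(nm))^{1/\dim}$ and $r=\vartheta d_{\rm crit}$.

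**Case I: $\log n\le k\le nm/(4C_{\rm UB})$.** Here $\vartheta\le1$, so Assumption 2 gives $\mu[\mathbb B(x,r)]\ge4k/n$. The number $V$ of samples in this ball is binomial, and
$$\mathbb P(V<k)\le e^k\,\mathbb Ee^{-V}\le e^{k-4k(1-1/e)}\le e^{-k}\le1/n .$$
By Lemma 3, (1) fails with probability at most $e^{-d}\le\varepsilon$. If $V\ge k$ and (1) holds, then every sample outside $\mathbb B(x,Kr)$ is ranked behind at least $k$ others. Hence $R\le Kr$.

**Case II: all other $k$.** The bound $R\le\Delta$ suffices. If $k>nm/(4C_{\rm UB})$, then $\vartheta>1$, so $R\le(\Delta/d_{\rm crit})\,r$. If $k<\log n$, then $\|\omega\|^2\log n\ge(\log n)/k>1$, so $R^\alpha\le(\Delta^\alpha/\sigma)\,\sigma\|\omega\|\sqrt{\log n}$.

In each case, substituting into (4) and squaring gives (3). □

### A.2 Proof of Proposition 1

*Proof.* Again take $x=0$ and $r=1$. Put $G=\mathbf A^\top\mathbf A-I$ and $q=4\log_2\lambda+\log_2(2/\varepsilon)$. Let $b=c_2\sqrt{q/d}$, with $c_2$ from Fact 3. If $c$ is large enough, then $q\le d$ and $9K^2b\le\delta/2$.

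For unit vectors $v,w$, we have
$$4v^\top Gw=(v+w)^\top G(v+w)-(v-w)^\top G(v-w),$$
and $\|v+w\|^2+\|v-w\|^2=4$. Fact 3 and homogeneity therefore give $\|v^\top Gw\|_{L^q}\le b\|v\|\|w\|$ for all $v,w$.

Apply Lemma 2 first to the seminorm $w\mapsto|v^\top Gw|$ for each fixed $v$, and then to the seminorm $v\mapsto\sup_{w\in\mathbb B(0,K)}|v^\top Gw|$. This yields
$$\Big\|\sup_{v,w\in\mathbb B(0,K)}|v^\top Gw|\Big\|_{L^q}\le9K^2b\le\delta/2 .$$
By Markov's inequality, except with probability $2^{-q}\le\varepsilon/2$, we have $\big|\|\mathbf Az\|^2-\|z\|^2\big|\le\delta$ throughout $\mathbb B(0,K)$. For $w,z\in\mathcal X$ with $\|w\|<1$ and $1+\delta\le\|z\|<K$, it follows that
$$\|\mathbf Aw\|^2<1+\delta\le(1+\delta)^2-\delta\le\|\mathbf Az\|^2 .$$
Lemma 3 handles $\|z\|\ge K$, except with probability $e^{-d}\le\varepsilon/2$. This proves the first claim. The second follows from (4) and Case I above, now with $R\le(1+\delta)r$. □

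## B Useful Facts

For a fixed unit vector $v$, put $\xi=\|\mathbf Av\|$. Then $d\xi^2$ has the $\chi^2$ distribution with $d$ degrees of freedom.

**Fact 1.** *We have $\|\xi\|_{L^d}\le2$, and $\mathbb P(\xi\le s)\le(2s)^d$ for all $s>0$.*

*Proof.* The first bound follows from $\mathbb E\xi^{2d}=\prod_{i=0}^{d-1}(1+2i/d)\le3^d$. For the second, Markov's inequality gives
$$\mathbb P(\xi\le s)\le e^{d/2}\,\mathbb Ee^{-d\xi^2/(2s^2)}=e^{d/2}(1+s^{-2})^{-d/2}\le(2s)^d.\qquad\square$$

**Fact 2** (Hoeffding's inequality; Vershynin, 2018, Proposition 2.5.2 and Theorem 2.6.3). *Let $\eta_1,\dots,\eta_k$ be independent and centered, with $\mathbb P(|\eta_i|\ge t)\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$. Then, for every $\omega\in\mathbb R^k$ and $t>0$,*
$$\mathbb P\Big(\Big|\sum_i\omega_i\eta_i\Big|>c_1\sigma\|\omega\|\sqrt t\Big)\le2e^{-2t}.$$

The last fact is used only for Proposition 1.

**Fact 3** (Laurent and Massart, 2000, Lemma 1). *For $t>0$, we have $\mathbb P\big(|\xi^2-1|\ge2\sqrt{t/d}+2t/d\big)\le2e^{-t}$. Integrating this tail gives $\|\xi^2-1\|_{L^q}\le c_2\sqrt{q/d}$ for $1\le q\le d$.*
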